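# The Critical Step-Size for First Exit Times of Stochastic Gradient Descent Under Heavy-Tailed Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The escape of stochastic gradient descent (SGD) from a local minimum is often predicted from a stochastic differential equation (SDE) with Brownian and $\alpha$-stable noise of small amplitude $\varepsilon$. For losses with a $\gamma$-Hölder gradient, Nguyen, Şimşekli, Gürbüzbalaban and Richard showed that the prediction is accurate over a fixed horizon when the step-size satisfies $\eta\lesssim\varepsilon^{2/(\gamma^2+2\gamma-1)}$. We determine how far this condition can be relaxed. For $1/2<\gamma<1$, $1<\alpha<2$ and dimension at least two, the prediction is accurate uniformly over such losses if and only if $\eta=o(\varepsilon^{3/(1+2\gamma)})$. Above this threshold, we construct losses on which SGD exits in bounded time while the SDE stays for any time $o(\varepsilon^{-\alpha})$. The cause is a resonance between the step and small ripples in the loss. Below the threshold, we prove a matching total variation bound, which the Kullback–Leibler divergence between the path laws cannot deliver.

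## 1 Introduction

Continuous-time models are a common tool for explaining which minima SGD finds and how long it stays near them. Reports of heavy-tailed gradient noise in deep networks [1] led to models driven by stable processes, whose exit times depend on the width of a basin rather than its depth [2]. Nguyen, Şimşekli, Gürbüzbalaban and Richard [3] asked when such conclusions survive discretization. They compared

$$dW(t)=-\nabla f(W(t))\,dt+\varepsilon\,dZ(t),\qquad Z=\sigma B+L^\alpha,\tag{1}$$

with the following model of SGD, started at the same point:

$$W^{k+1}=W^k-\eta\nabla f(W^k)+\varepsilon\big(Z((k+1)\eta)-Z(k\eta)\big).\tag{2}$$

Here $B$ is a Brownian motion in $\mathbb R^d$, $\sigma>0$, and $L^\alpha$ is an independent symmetric $\alpha$-stable motion with independent components.

For a local minimum $\bar w$, define the first exit times

$$\tau_a=\inf\{t:|W(t)-\bar w|>a\},\qquad \bar\tau_a=\inf\{k:|W^k-\bar w|>a\}.$$

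As in [3], we allow a margin $\bar\varepsilon$ in the radius. The *exit error* $\mathcal E$ is the smallest nonnegative number such that

$$\mathbb P[\tau_{a-\bar\varepsilon}>K\eta]-\mathcal E\le \mathbb P[\bar\tau_a>K]\le \mathbb P[\tau_{a+\bar\varepsilon}>K\eta]+\mathcal E .$$

The main theorem of [3] makes $\mathcal E$ small when $\eta$ is below a high power of $\varepsilon$. Metastability concerns the limit $\varepsilon\to0$, so this power decides how useful the guarantee is.

To our knowledge, other work does not identify the right power. Wang, Oh and Rhee [4] and Wang and Rhee [5] analyze heavy-tailed recursions directly, for a fixed regular landscape and with the noise level tied to the step-size. Classical small-noise error expansions require smooth coefficients [6]. The weak error estimates for Hölder drifts in [7, 8, 9] keep the noise level fixed. On the negative side, Kong and Tao [10] showed that ripples which the step does not resolve can make gradient descent chaotic. Their ripples have gradients of order one, so they do not stay in a bounded Hölder class.

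We show that the exit error is governed by the single quantity

$$\Theta\triangleq\frac{\eta^{1+2\gamma}}{\varepsilon^{3}}.$$

Theorem 2 constructs losses whose exit error is at least of order $\min\{\Theta,1\}$ and tends to one when $\Theta\to\infty$. Theorem 3 shows that every loss has exit error $O(\Theta)+o(1)$. Both results cover a range of $(\alpha,\gamma)$ that contains the range of [3].

**Notations.** We write $|\cdot|$ for the Euclidean norm, $\operatorname{osc}_I J=\sup_{s,s'\in I}|J_s-J_{s'}|$, and $d_{TV}(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$. The density of $\mathcal N(0,rI)$ is $\varphi_r$. The symbols $O_P$ and $o_P$ denote orders in probability. Positive constants $c,C$ may change from line to line.

## 2 Technical Background

**The noise and the equation.** Each coordinate of $\varepsilon Z(t)$ has characteristic function $e^{-t\Psi(u)}$, where $\Psi(u)=\frac12\varepsilon^2\sigma^2u^2+\varepsilon^\alpha|u|^\alpha$. Lévy's maximal inequality gives

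$$\mathbb P[\operatorname{osc}_{[0,s]}L^\alpha>r]\le Csr^{-\alpha}.\tag{3}$$

We also use (1) and (2) with a general Hölder drift $b$ in place of $-\nabla f$. Conditionally on $L^\alpha$, the process $W-\varepsilon L^\alpha$ solves a Brownian SDE with a time-dependent drift. Hence (1) has a unique strong solution, by [11] and localization. We interpolate (2) by freezing the drift during each step, and call the result $\hat W$.

**Girsanov's formula.** For bounded $b$, the Kullback–Leibler (KL) divergence of the law of $\hat W$ from that of $W$ on $[0,t]$ equals

$$\frac1{2\varepsilon^2\sigma^2}\int_0^t\mathbb E\big|b(\hat W(s))-b(\hat W(\eta\lfloor s/\eta\rfloor))\big|^2ds.\tag{4}$$

**Schauder estimates.** Let $g_s(y)$ be bounded, measurable in $s$, and $\gamma$-Hölder in $y$ uniformly in $s$. For terminal data in $C_b^{2+\gamma}$, the equation $\partial_sv+\frac12\Delta v+g\cdot\nabla v=0$, integrated in time, has a solution with $v_s$ bounded in $C_b^{2+\gamma}$ [12]. The solution obeys the interior estimate [13]

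$$\|v_0\|_{C^{2+\gamma}(\{|y|\le1\})}\le C\sup_{0\le s\le1,\ |y|\le2}|v_s(y)|,\tag{5}$$

where $C$ depends only on $d$, $\gamma$ and $\sup_s\|g_s\|_{C^\gamma(\{|y|\le2\})}$.

**The known step-size condition.** With all parameters other than $\varepsilon$ and $\eta$ fixed, the main result of [3] reads as follows. We quote it only for comparison.

**Theorem 1 ([3]).** *Let $\nabla f$ be dissipative and $\gamma$-Hölder with $\frac12<\gamma<\min\{\frac1{\sqrt2},\frac\alpha2\}$, and assume Novikov's condition for the change of measure behind (4). Fix $t=K\eta$ and $\delta>0$. There is $c>0$ such that $\eta\le c\,\varepsilon^{2/(\gamma^2+2\gamma-1)}$ implies $\mathcal E\le\delta+o(1)$ as $\varepsilon\to0$.*

## 3 Assumptions and the Main Results

Throughout, we fix $\alpha\in(1,2)$, $\gamma\in(\frac12,1)$ and $\sigma>0$.

**A1.** $|\nabla f(x)-\nabla f(y)|\le M|x-y|^\gamma$ for all $x,y$.

**A2.** $|\nabla f(0)|\le M$, and $\langle x,\nabla f(x)\rangle\ge m|x|^{1+\gamma}-m'$ for all $x$.

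These are the conditions that [3] places on the loss. We do not impose Novikov's condition. Exit times depend on $f$ only inside a ball, and our examples could equally be continued outside that ball with a bounded gradient, in which case Novikov's condition holds.

**Theorem 2 (lower bound).** *Let $d\ge2$. There are positive constants $M,m,m',t_0,c$ and $a>2$ with the following property. Suppose that $\varepsilon_n,\eta_n\to0$ and $\Theta_n\to\theta\in(0,\infty]$. Then there are losses $f_n$ satisfying A1–A2, with a common nondegenerate local minimum $\bar w$, and initial points within distance $a-2$ of $\bar w$, such that*

$$\liminf_{n\to\infty}\Big(\mathbb P[\tau_{a-1}>t_n]-\mathbb P[\eta_n\bar\tau_a>t_0]\Big)\ge\mathbb P\big[|Z_1(2)-Z_2(2)|\le c\,\theta\big]$$

*for every sequence $t_n=o(\varepsilon_n^{-\alpha})$. If $d\ge3$, then along a subsequence all the $f_n$ can be taken to be the same function.*

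The right side is at least a constant times $\min\{\theta,1\}$, and it equals one when $\theta=\infty$. The expression in parentheses is a lower bound for $\mathcal E$ whenever $t_0\le K\eta_n\le t_n$ and $\bar\varepsilon\le1$.

**Theorem 3 (upper bound).** *Let $d\ge1$, assume A1, and let $0<\bar\varepsilon\le\min\{1,a\}$. For every local minimum, every initial point, all $\varepsilon,\eta\in(0,1]$ and all $K$,*

$$\mathcal E\le C\sqrt{1+K\eta}\;\big(\Theta+\varepsilon^{c}\big).$$

*Here $c>0$ depends only on $\alpha,\gamma$, and $C$ depends only on $\alpha,\gamma,\sigma,d,M,a,\bar\varepsilon$.*

Applying the two theorems along subsequences gives the threshold.

**Corollary 1.** *Let $d\ge2$, take the constants of Theorem 2, and fix $t>t_0$ and $\bar\varepsilon\in(0,1]$. Let $\mathcal E^*$ be the supremum of $\mathcal E$ at $K=\lfloor t/\eta\rfloor$ over losses satisfying A1–A2, their local minima, and initial points. As $\varepsilon,\eta\to0$,*

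$$\mathcal E^*\to0\quad\text{if and only if}\quad\eta=o\big(\varepsilon^{3/(1+2\gamma)}\big).$$

*Moreover, $\mathcal E^*\to1$ if $\eta/\varepsilon^{3/(1+2\gamma)}\to\infty$.*

**Step-size versus noise level.** No condition on $\eta$ alone can guarantee that SGD inherits the exit behavior of its SDE, even for one fixed loss. Above the threshold, the two exit times can differ by a factor of nearly $\varepsilon^{-\alpha}$. The tail index sets the size of this discrepancy, but does not affect the threshold.

**Exit error versus path divergence.** The proof of Theorem 1 bounds (4). We show in Section 4 that (4) can diverge when $\eta\gg\varepsilon^{1/\gamma}$. Since $3/(1+2\gamma)<1/\gamma$, no sharper estimate of (4) can reach the threshold.

## 4 Proof Overview

The lower bound uses a slope of unit steepness carrying a ripple whose wavelength is slightly longer than one step. The SDE passes through the whole ripple and averages it out. The scheme meets almost the same phase at each step, and is pulled toward a speed of one wavelength per step. This is a weak form of the mode locking of circle maps [14].

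Informally, A1 permits a ripple of amplitude $\eta^\gamma$ in the gradient, and the noise erases the phase at rate $\varepsilon^2/\eta$ per step. The resulting gain in speed is $(\eta^\gamma)^2/(\varepsilon^2/\eta)=\varepsilon\Theta$. It exceeds the noise exactly when $\Theta$ is large.

To make this precise, take a sequence as in Theorem 2, drop the index $n$, and set

$$\delta=\max\{\varepsilon^2/\eta,\ \eta^\gamma\},\qquad \xi=\frac{2\pi-\delta}{\eta},\qquad A=c_0\eta^\gamma,\qquad\beta=\frac{A^2}{\delta}.$$

Since $\Theta$ is bounded below, $\varepsilon^2/\eta\to0$ and $\varepsilon/\eta^\gamma\to0$. As $\beta=c_0^2\min\{\varepsilon\Theta,\eta^\gamma\}$, it follows that

$$\delta\to0,\qquad\beta\to0,\qquad\eta/\beta\to0,\qquad\beta/\varepsilon\to c_0^2\theta.\tag{6}$$

**Lemma 1.** *There are $c_0,c_1>0$, depending only on $\alpha$ and $\sigma$, such that the following holds. For $d=1$, drift $b(x)=1+A\sin(\xi x)$ and initial point $0$, uniformly over $t\le2$ and $k\eta\le2$,*

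$$W(t)=t+\varepsilon Z(t)+o_P(\beta),\qquad W^k\ge(1+c_1\beta)k\eta+\varepsilon Z(k\eta)-o_P(\beta).$$

To prove Theorem 2, we let the rippled coordinate race against a smooth one. A ridge then sends the process out of the ball or into the well, according to which coordinate is ahead. The ridge is of Peano type, as in [15], so it sorts in bounded time.

This example also shows the limit of (4). Within each step, the phase $\xi\hat W$ makes one full turn at nearly constant speed, up to an $o_P(1)$ error. Thus (4) is of order $tA^2/\varepsilon^2$, which diverges when $\eta\gg\varepsilon^{1/\gamma}$.

For the upper bound, we record the exit in an additional coordinate and compare the two processes at a single time.

**Theorem 4.** *Let $b$ be bounded by $M$ and $\gamma$-Hölder with constant $M$. The stable noise may be absent from some coordinates. Then, for $\varepsilon,\eta\in(0,1]$,*

$$d_{TV}\big(\operatorname{Law}W(K\eta),\operatorname{Law}W^K\big)\le C\sqrt{1+K\eta}\;(\Theta+\varepsilon^c),$$

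*where $c>0$ depends only on $\alpha,\gamma$, and $C$ only on $\alpha,\gamma,\sigma,d,M$.*

We condition on the stable motion and cut time into windows of length $T\asymp\varepsilon^{2(1-\gamma)/(1+\gamma)}$. This is the scale on which a Hölder drift and the Brownian noise balance [16]. The weak error of one window is of order $\sqrt T(\Theta+\varepsilon^c)$. To show this, we follow a mollified flow, as in [17], and use the regularity of the density of the scheme, as in [18, 8]. A three-point quadrature rule then cancels the effect of all wavelengths longer than one step.

Finally, we bound the error of each window by a conditional standard deviation. The corresponding variances telescope, so the errors add in squares. Altschuler and Chewi [19] obtain an accumulation of this kind in KL divergence. Their bound involves both the strong and the weak local error, whereas ours involves only the weak one.

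## 5 Numerical Illustration

The table evaluates the exponent $p$ in the condition $\eta\ll\varepsilon^p$. A smaller exponent permits larger steps. The values come from the formulas above, not from simulations.

| $\gamma$ | Theorem 1 | Barrier for (4) | Optimal |
|---|---|---|---|
| 0.55 | 4.97 | 1.82 | 1.43 |
| 0.60 | 3.57 | 1.67 | 1.36 |
| 0.70 | 2.25 | 1.43 | 1.25 |

## 6 Conclusion

Over a fixed horizon, heavy-tailed SGD reproduces the exit probabilities of its SDE uniformly over losses with a $\gamma$-Hölder gradient exactly when $\eta^{1+2\gamma}\ll\varepsilon^3$. This condition is therefore also necessary for agreement of the whole exit-time law. We have not determined the optimal exponent for horizons of order $\varepsilon^{-\alpha}$, or for the case $\sigma=0$.

## 7 Appendix

### 7.1 Proof of Theorem 2

**The loss.** Write $s=x_1+x_2$, $r=x_1-x_2$ and $x'=(x_3,\dots,x_d)$. We use three auxiliary functions:

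- $\chi$ is smooth, equals $0$ on $(-\infty,4]$, increases strictly on $[4,5]$, and equals $1$ afterwards.
- $\vartheta$ is smooth, equals $1$ on $(-\infty,-\frac12]$, and equals $0$ on $[0,\infty)$.
- $R$ is given by $R(0)=0$ and $R'(r)=-\operatorname{sgn}(r)\min\{|r|^\gamma,1-|r|\}$. In particular, $R\le0$ on $[-1,1]$.

Put $C_1=2+2\|\chi'\|_\infty|R(1)|$, $t_*=4+8/(1-\gamma)$ and $S=5+C_1t_*$, and define

$$U(x)=-s+\chi(s)R(r)+\vartheta(r)(s-S)_+^2+\tfrac12|x'|^2 .$$

Let $\bar w$ be the point with $(s,r,x')=(S+\frac12,-1,0)$. Near $\bar w$, the function $U$ is a strictly convex quadratic with minimum at $\bar w$. Choose $a$ so that the ball of radius $a-2$ about $\bar w$ contains $\{0\le s\le S+1,\ |r|\le1,\ |x'|\le1\}$. Using a smooth cutoff, let $f_0$ equal $U$ within distance $a+2$ of $\bar w$, and equal $|x|^{1+\gamma}$ far away.

Let $x_*=1+O(\eta)$ be the least multiple of $2\pi/\xi$ exceeding $1$. Set

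$$f(x)=f_0(x)+G(x_1),\qquad G(x_1)=\frac A\xi\big(\cos(\xi x_1)-1\big)\mathbb 1_{|x_1|\le x_*}.$$

The function $G'$ is bounded by $A$ and is $A\xi$-Lipschitz, so its Hölder constant is at most $2A\xi^\gamma\le C$. Hence A1–A2 hold with fixed constants. We start at $(0,c_1\beta/2,0,\dots,0)$.

The argument below applies to both $W$ and $\hat W$. For $\hat W$, drifts are evaluated at the last grid time, and $T_1,T_2$ are restricted to the grid.

**The race.** Let $T_1$ be the first time that $|x_1|>x_*$, and $T_2$ the first time that $s>4$. Before $T_2$, the drift of $x_2$ is $1$ and that of $x_1$ is $1+O(A)$. Thus $T_1\to1$, $T_2\to2$ and $(s,r)(T_2)\to(4,0)$ in probability.

Until $T_1$, the coordinate $x_1$ is the process of Lemma 1. Between $T_1$ and $T_2$ its drift is at least $\frac12$, so the ripple acts for a further time $O_P(\varepsilon+\eta)$. By (6), this displaces $x_1$ by $O_P(A(\varepsilon+\eta))=o_P(\beta)$. The process $N=Z_1-Z_2$ is almost surely continuous at time $2$. Therefore

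$$\begin{aligned}r(T_2)&=-\tfrac12c_1\beta+\varepsilon N(2)+o_P(\beta)&&\text{for }W,\\ r(T_2)&\ge\tfrac12c_1\beta+\varepsilon N(2)-o_P(\beta)&&\text{for }\hat W.\end{aligned}\tag{7}$$

**The ridge.** We claim that, outside an event of vanishing probability, $r(T_2)\ge c_1\beta/8$ implies that $r$ reaches $\frac34$ by time $t_*$. The same proof gives the mirror statement for negative $r$.

Let $y(t)=r(t)-\varepsilon(N(t)-N(T_2))$, which is continuous. Work on $[T_2,t_*]$, for as long as $0<r<\frac34$. The drift of $s$ then lies in $[2,C_1]$, which keeps $s<S$ and $x_1>x_*$ with probability tending to one. Moreover,

$$\tfrac12\chi(s)r^\gamma\le\dot y\le2 .$$

Fix a small $u>0$. Suppose that the oscillation of $N$ on $[2-2u,2+2u]$ is less than $\inf_n c_1\beta/(16\varepsilon)$. This infimum is positive by (6), so the supposition has probability tending to one as $u\to0$. Then $r\ge y/2$ on $[T_2,T_2+u]$.

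On the second half of this interval we have $s\ge4+u/2$. Hence $y(T_2+u)\ge c_u\beta^\gamma\gg\varepsilon$ for some $c_u>0$. Since $y$ is nondecreasing, the inequality $r\ge y/2$ persists. Since $y\gg\eta$, the value of $y$ changes by at most a factor of two within one step.

After time $T_2+1$ we have $\chi(s)=1$, and so $\dot y\ge y^\gamma/8$. Thus $y$ would exceed $1$ within a further time $8/(1-\gamma)$. Letting $n\to\infty$ and then $u\to0$ proves the claim.

**The two outcomes.** The gradient flow of $U$ started in $\{|r|=\frac34,\ 4\le s\le S,\ |x'|\le1\}$ remains in $\{\frac34\le|r|\le1,\ s\ge4\}$. Near this set, $\nabla U$ is Lipschitz and $G=0$. By Gronwall's lemma, both processes follow the flow within $o_P(1)$ over bounded times, until the flow leaves the ball of radius $a+1$.

From $r=\frac34$, the coordinate $s$ grows at rate at least $2$. The scheme therefore leaves the ball of radius $a$ by a fixed time $t_0$.

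From $r=-\frac34$, the flow stays in the ball of radius $a-2$ and converges uniformly to $\bar w$. Take a radius $a_0<1$ within which $U$ is quadratic. Let $\Phi\in C_b^2$ equal $|x-\bar w|^2$ in that ball and be at least $a_0^2$ outside it. Inside the ball, the generator of (1) applied to $\Phi$ is at most $C\varepsilon^\alpha$. By Dynkin's formula, the probability of leaving this ball within time $t_n$, starting from $x$, is at most $(\Phi(x)+C\varepsilon^\alpha t_n)/a_0^2$. The process first comes arbitrarily close to $\bar w$, so this probability is negligible.

Combining these facts with (7) gives

$$\mathbb P[\tau_{a-1}>t_n]\ge\mathbb P[\varepsilon N(2)\le c_1\beta/4]-o(1),\qquad \mathbb P[\eta\bar\tau_a>t_0]\le\mathbb P[\varepsilon N(2)<-c_1\beta/4]+o(1).$$

By (6), the asserted inequality follows with $c=c_1c_0^2/4$.

**A single loss when $d\ge3$.** Pass to a subsequence with $\eta_n,\varepsilon_n\le100^{-2n}$. Let $\zeta$ be smooth, equal to $1$ on $[1,10]$, and supported in $(\frac12,20)$. Put

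$$f(x)=f_0(x)+\sum_n\zeta(100^nx_3)\,G_n(x_1).$$

The gradient of the $n$th term is $O(\eta_n^\gamma)$ and has Lipschitz constant $O(\eta_n^{\gamma-1})$. The supports are disjoint, so A1–A2 hold with fixed constants.

In the $n$th experiment, start with $x_3=9\cdot100^{-n}$. Then $100^nx_3(t)=9e^{-t}+o_P(1)$, which stays in $[1,10]$ for $t\le2$. By that time $x_1$ has left the supports of all the ripples. The preceding proof therefore applies unchanged. ∎

**Proof of Lemma 1.** Since $x^\alpha\le1+x^2$ for $x\ge0$, we have $\eta\Psi(2\xi)\le C(\varepsilon^2/\eta+\eta)\le C\delta$.

*The SDE.* Itô's formula gives

$$(\Psi(\xi)-i\xi)\int_0^te^{i\xi W}ds=1-e^{i\xi W(t)}+i\xi A\int_0^t\sin(\xi W)e^{i\xi W}ds+\mathcal M_t,$$

where $\mathcal M$ is a martingale with $\mathbb E|\mathcal M_t|^2=2t\Psi(\xi)$. By Doob's inequality, the integral on the left is $O(A)+O_P(\sqrt{\eta\delta})$, uniformly for $t\le2$. Multiplying by $A$ gives $O(\delta\beta)+O_P(\delta\sqrt{\eta\beta})=o_P(\beta)$, as required.

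*The scheme.* Let $\phi_j=\xi W^j$ and $A'=\xi\eta A\asymp A$. For $l=1,2$, set $\lambda_l=e^{-\eta\Psi(l\xi)-il\delta}$. Then

$$e^{il\phi_{j+1}}=\lambda_l\,e^{il\phi_j}e^{ilA'\sin\phi_j}+\mu_{l,j},$$

where the $\mu_{l,j}$ are martingale differences of variance $1-|\lambda_l|^2\le C\delta$. Also,

$$|1-\lambda_l|\asymp\delta,\qquad\operatorname{Im}\frac{\lambda_1}{1-\lambda_1}=\frac{\operatorname{Im}\lambda_1}{|1-\lambda_1|^2}\le-\frac c\delta .$$

Put $t=k\eta$ and $S_l=\eta\sum_{j<k}e^{il\phi_j}$. Summing over $j$ and applying Doob's inequality, we get, uniformly for $t\le2$,

$$(1-\lambda_l)S_l=\lambda_l\,\eta\sum_{j<k}e^{il\phi_j}\big(e^{ilA'\sin\phi_j}-1\big)+O_P(\sqrt{\eta\delta}).$$

For $l=2$, this yields $|S_2|\le CAt/\delta+O_P(\sqrt{\eta/\delta})$. For $l=1$, the identity $ie^{i\phi}\sin\phi=\frac12(e^{2i\phi}-1)$ yields

$$S_1=\frac{\lambda_1}{1-\lambda_1}\Big(\frac{A'}2(S_2-t)+O(A^2t)\Big)+O_P(\sqrt{\eta/\delta}).$$

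Hence $A\operatorname{Im}S_1\ge(c-CA/\delta)\beta t-O_P(\sqrt{\eta\beta})$, with $c,C$ independent of $c_0\le1$. Since $A/\delta\le c_0$, the bracket exceeds a positive constant $c_1$ when $c_0$ is small. Finally, $W^k=t+\varepsilon Z(t)+A\operatorname{Im}S_1$, and $\sqrt{\eta\beta}=o(\beta)$ by (6). ∎

### 7.2 Proof of Theorem 3

We may assume that $\Theta\le1$ and that $\varepsilon$ is small. Let $b$ be $-\nabla f$ composed with the projection onto the closed ball of radius $a+1$ about $\bar w$. This changes none of the exit times under consideration. It preserves the Hölder bound, and $|b|\le M(a+1)^\gamma$ because $\nabla f(\bar w)=0$.

Choose a multiple $u\le1$ of $\eta$, bounded below by a constant, with $u\|b\|_\infty\le\bar\varepsilon/8$. During the $u$ units of time after any finite stopping time, either process moves by at most $\bar\varepsilon/4$, except with probability $C\varepsilon$.

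For $a'=a\pm\bar\varepsilon/2$, append the coordinate

$$dI=\min\{1,(|W-\bar w|-a')_+\}\,dt+\varepsilon\sigma\,dB',\qquad I(0)=0,$$

where $B'$ is a new Brownian motion, and discretize it along with $W$. Let $t=K\eta$ and $\mathcal A=\{I(t+u)\le u\bar\varepsilon/8\}$. For either process, the following hold outside an event of probability $C\varepsilon\sqrt{1+t}$:

- If there is no exit from radius $a'-\bar\varepsilon/2$ by time $t$, the drift of $I$ vanishes up to time $t+u$. So $\mathcal A$ occurs.
- If there is an exit from radius $a'+\bar\varepsilon/2$ by time $t$, the drift of $I$ is at least $\bar\varepsilon/4$ for a time $u$. So $\mathcal A$ fails.

Theorem 4 in dimension $d+1$ compares the probabilities of $\mathcal A$ for the two processes. The two choices of $a'$ give the two inequalities that define $\mathcal E$. ∎

### 7.3 Proof of Theorem 4

#### 7.3.1 Rescaling

Again assume that $\Theta\le1$ and that $\varepsilon$ is small. In particular, $\eta\le\varepsilon$. Choose a multiple $T$ of $\eta$ with $T\asymp\varepsilon^{2(1-\gamma)/(1+\gamma)}$, and put

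$$\ell=\varepsilon\sigma\sqrt T,\qquad h=\eta/T,\qquad V=T/\ell,\qquad\rho=hV .$$

Then $T\asymp\ell^{1-\gamma}$, $V\asymp\ell^{-\gamma}$ and $\varepsilon\asymp\ell^{(1+\gamma)/2}$. It follows that

$$\frac{\rho^{1+2\gamma}}{\sqrt T}\asymp\Theta,\qquad\frac{hV^\gamma}{\sqrt T}\asymp\rho\,\ell^{(1-\gamma)(\gamma-1/2)},\qquad\frac hT\asymp\rho\,\ell^{2\gamma-1}.\tag{8}$$

Thus $\rho$ and the last two quantities in (8) are $O(\varepsilon^c)$.

The process $X_s=W(Ts)/\ell$ solves

$$dX=b(X)\,ds+dB+dJ,$$

where $b$ now denotes the rescaled drift, $B$ is a standard Brownian motion, and $J$ is the rescaled stable noise. The drift is bounded by $CV$ and has Hölder constant $C$. The rescaled scheme $\hat X$ has grid $t_k=kh$, which contains the integers.

Define the subadditive modulus $\omega(r)=\min\{r,r^\gamma,V\}$, and set

$$\omega_k=\omega\big(\operatorname{osc}_{[t_k,t_{k+2}]}J\big),\qquad\Gamma_n=V^\gamma+\omega\big(\operatorname{osc}_{[n,n+4]}J\big),$$

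$$D_n=\rho^{1+2\gamma}+h\Gamma_n+h\sum_{n\le t_k<n+3}\omega_k .$$

Integrating (3), and using $T(\varepsilon/\ell)^\alpha\le C$, gives

$$\mathbb E\,\omega(\operatorname{osc}_{[0,s]}J)^2\le CsT\Big(\frac\varepsilon\ell\Big)^\alpha\Big(1+\int_1^{V^{1/\gamma}}r^{2\gamma-1-\alpha}dr\Big)\le Cs\,(1+T^2\varepsilon^{\alpha-2})\log\frac1\varepsilon .$$

Since $hT\varepsilon^{\alpha-2}\le\varepsilon^{\alpha-1}$, we conclude from (8) that

$$\mathbb E\,\omega_k^2\le CT\varepsilon^c,\qquad\mathbb ED_n^2\le CT(\Theta^2+\varepsilon^c).\tag{9}$$

#### 7.3.2 Summing the local errors

Condition on $J$. Let $P_{s,s'}$ and $\hat P_{s,s'}$ be the conditional transition operators of $X$ and $\hat X$, the latter between grid times. No constant below depends on $J$. The following local estimate is proved in Section 7.3.3.

**Lemma 2.** *There are an integer $n_0$ and a constant $C$ with the following property. Let $u:\mathbb R^d\to[0,1]$ be measurable and let $F\in C_b^{2+\gamma}$. Suppose that $D_0\le1$, and that for each $\kappa\in[0,1]$ there is a constant $\kappa'$ with*

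$$|F-\kappa'|\le P_{4,4+n_0}|u-\kappa|.\tag{10}$$

*Then, with $\mathcal V=P_{4,4+n_0}u^2-(P_{4,4+n_0}u)^2$,*

$$\big|\hat P_{0,2}P_{2,4}F-\hat P_{0,1}P_{1,4}F\big|\le CD_0\big(\hat P_{0,1}P_{1,4}\mathcal V\big)^{1/2}.$$

It suffices to compare expectations of a function $\psi\in C_b^\infty$ with values in $[0,1]$, at the time $s_*=Kh$. Put $N=\lfloor s_*\rfloor-n_0$, and suppose first that $N\ge4$. Define

$$u_n=P_{n,s_*}\psi,\qquad\mathcal V_n=P_{n,n+n_0}u_{n+n_0}^2-u_n^2,\qquad Q_n=\sum_{i=0}^{n_0-1}P_{n,n+i}u_{n+i}^2 .$$

Then $0\le Q_n\le n_0$ and $P_{n,n+1}Q_{n+1}=Q_n+\mathcal V_n$.

Let $\pi_n$ be the law at time $n$ obtained by running the scheme until time $n-3$ and the SDE afterwards. Define $\pi_n'$ in the same way with $n-2$ in place of $n-3$. Thus $\pi_{n+1}=\pi_n'P_{n,n+1}$.

We apply Lemma 2 with time shifted by $n-4$ and with $u=u_{n+n_0}$. The function $F=u_n$ satisfies (10) with $\kappa'=\kappa$. The function $F=(Q_n+\mathcal V_n)/(2n_0)$ satisfies it with $\kappa'=\kappa^2/2$, because

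$$|u_{n+i}^2-\kappa^2|\le2P_{n+i,n+n_0}|u_{n+n_0}-\kappa| .$$

Let $D^2=\sum_{n=4}^ND_{n-4}^2$ and suppose that $D\le1$. For both choices of $F$, Lemma 2 and Jensen's inequality give

$$|\pi_n'(F)-\pi_n(F)|\le CD_{n-4}\,\pi_n(\mathcal V_n)^{1/2}.$$

Write $\Sigma=\sum_{n=4}^N\pi_n(\mathcal V_n)$. The second choice of $F$ and the Cauchy–Schwarz inequality yield

$$n_0\ge\pi_{N+1}(Q_{N+1})-\pi_4(Q_4)=\sum_{n=4}^N\big(\pi_n'(Q_n+\mathcal V_n)-\pi_n(Q_n)\big)\ge\Sigma-CD\sqrt\Sigma .$$

Hence $\Sigma\le C$. Since $\pi_{n+1}(u_{n+1})=\pi_n'(u_n)$, the first choice of $F$ now yields

$$|\pi_{N+1}(u_{N+1})-\pi_4(u_4)|\le CD.$$

This bound is trivial when $D>1$. By (9), $\mathbb ED\le C\sqrt{K\eta}\,(\Theta+\varepsilon^c)$.

We have compared $\hat P_{0,N-2}P_{N-2,s_*}\psi$ with $\hat P_{0,1}P_{1,s_*}\psi$. It remains to exchange the scheme and the SDE on $[0,1]$ and on $[N-2,s_*]$, or on all of $[0,s_*]$ if $N<4$. These intervals have bounded length. Since $\min\{r^\gamma,V\}\le\omega(r)^\gamma+\omega(r)$, for $s\in[t_k,t_{k+1}]$ we have

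$$\mathbb E|b(\hat X_s)-b(\hat X_{t_k})|^2\le C\big(\rho^{2\gamma}+h^\gamma+\mathbb E\omega_k^{2\gamma}+\mathbb E\omega_k^2\big)\le C\varepsilon^c .$$

By Girsanov's formula and Pinsker's inequality, these exchanges cost at most $C\varepsilon^c$. This proves Theorem 4. ∎

#### 7.3.3 Proof of Lemma 2

**Weighted norms.** For small $\lambda>0$, let

$$\|F\|_{\infty,0}=\sup_y e^{-\lambda|y|^2}|F(y)|,\qquad\|F\|_{1,0}=\int e^{\lambda|y|^2}|F(y)|\,dy .$$

For $q\in\{1,\infty\}$ and an integer $k\ge0$, let

$$\|F\|_{q,k+\gamma}=\sum_{i\le k}\|\nabla^iF\|_{q,0}+\sup_{0<|e|\le1}|e|^{-\gamma}\|\nabla^kF(\cdot+e)-\nabla^kF\|_{q,0}.$$

Bounded translations, multiplication by polynomially growing functions, and Gaussian averaging over times at most $4$ change $\lambda$ by at most a fixed factor. We compose only a bounded number of these operations. We may therefore start with a small constant $\lambda$ for $q=1$ and a much smaller constant $\lambda_0$ for $q=\infty$, so that the first weight dominates in every product. We fix these choices and suppress $\lambda$ from the notation.

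With this convention, $\|FG\|_{1,\nu}\le C\|F\|_{1,\nu}\|G\|_{\infty,\nu}$ at each order $\nu$. For $r\le4$, we have the heat kernel bounds

$$\|\nabla^i\varphi_r*F\|_{q,0}\le Cr^{-i/2}\|F\|_{q,0},\qquad\|\nabla^i\varphi_r*F\|_{q,0}\le Cr^{(\gamma-i)/2}\|F\|_{q,\gamma},\tag{11}$$

the second for $i\ge1$, because $\int\nabla^i\varphi_r=0$.

**Step 1: a moving frame.** Let $b=b_0+\sum_{j\ge1}b_j$ be a Littlewood–Paley decomposition. Then $|b-b_0|\le C$, and $|\nabla^ib_j|\le C2^{j(i-\gamma)}$ unless $i=j=0$. In particular, $b_0$ has modulus of continuity $C\omega$.

Fix the starting point $x$, and write $\underline r=h\lfloor r/h\rfloor$. Define

$$z_s=x+\int_0^sb_0(z_r)\,dr+J_s-J_0,\qquad\hat z_s=x+\int_0^sb_0(z_{\underline r})\,dr+J_s-J_0 .$$

The difference $e_s=\hat z_s-z_s$ satisfies $|\dot e_s|\le C(1+\omega_k)$ on $[t_k,t_{k+2}]$. Since $D_0\le1$, we have $|e_s|\le C$ on $[0,3]$.

The process $Y=X-z$ is a Brownian diffusion with drift $g_s(y)=b(y+z_s)-b_0(z_s)$. The process $\hat Y=\hat X-\hat z$ is a Brownian Euler scheme with drift $\hat g_k(y)=g_{t_k}(y+e_{t_k})$. Both drifts have Hölder constant $C$ and are bounded by $C(1+|y|^\gamma)$, the latter for $t_k\le3$. By this sublinear growth, $|Y|$ on $[0,4]$ and $|\hat Y|$ on $[0,3]$ are at most $C+2|y|+2\sup|B|$ when started from $y$.

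**Step 2: reduction to a weighted bound on $F$.** Let $\Lambda_y$ be the Girsanov density of $Y$ on $[4,4+n_0]$, started at $y$, with respect to Brownian motion started at $y$. Since $2\gamma<2$, the Cauchy–Schwarz inequality gives, for each real $\nu$,

$$\mathbb E\Lambda_y^\nu\le\Big(\mathbb E\exp\Big[(2\nu^2-\nu)\int|g|^2ds\Big]\Big)^{1/2}\le Ce^{C|y|^{2\gamma}}.$$

Let $\zeta\sim\mathcal N(0,n_0I)$, let $\psi\ge0$ be measurable, and let $|y_0|\le C$. Three applications of Hölder's inequality give

$$\begin{aligned}\mathbb E_y\psi(Y_{4+n_0})&\le\|\Lambda_y\|_{L^5}\,\|\psi(y+\zeta)\|_{L^{5/4}},\\ \|\psi(y+\zeta)\|_{L^{5/4}}&\le e^{2|y-y_0|^2/n_0}\,\|\psi(y_0+\zeta)\|_{L^{3/2}},\\ \|\psi(y_0+\zeta)\|_{L^{3/2}}&\le(\mathbb E\Lambda_{y_0}^{-3})^{1/6}\,\big(\mathbb E_{y_0}\psi(Y_{4+n_0})^2\big)^{1/2}.\end{aligned}$$

Fix $n_0\ge8/\lambda_0$. The product of the three prefactors is then at most $Ce^{\lambda_0|y|^2}$.

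By Step 1, the measure $\hat P_{0,1}P_{1,4}(x,\cdot)$ gives mass at least $\frac12$ to a ball of radius $C$ about $z_4$. So some $y_0$ with $|y_0|\le C$ satisfies $\mathcal V(z_4+y_0)\le2\hat P_{0,1}P_{1,4}\mathcal V(x)$. Take $\kappa=P_{4,4+n_0}u(z_4+y_0)$ and $\psi=|u(z_{4+n_0}+\cdot)-\kappa|$. Then (10) gives

$$|F(z_4+y)-\kappa'|\le Ce^{\lambda_0|y|^2}\big(\hat P_{0,1}P_{1,4}\mathcal V(x)\big)^{1/2}.$$

By linearity, it suffices to prove that

$$|F(z_4+y)|\le e^{\lambda_0|y|^2}\ \text{ for all }y\quad\Longrightarrow\quad\big|\hat P_{0,2}P_{2,4}F(x)-\hat P_{0,1}P_{1,4}F(x)\big|\le CD_0.\tag{12}$$

**Step 3: regularity.** Let $v_s(y)=P_{s,4}F(z_s+y)$. This function solves the backward equation with drift $g$, and $\|v_s\|_{\infty,0}\le C$ by Step 1. Apply (5) around each $y$, after parabolic scaling by the length $(1+|y|)^{-1}$. The scaled drift is bounded in $C^\gamma$, and the scaling loses only a polynomial in $|y|$. Using also the equation, we obtain for $s,s'\le3$

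$$\|v_s\|_{\infty,2+\gamma}\le C,\qquad\|v_s-v_{s'}\|_{\infty,\gamma}\le C|s-s'|.\tag{13}$$

Put $w_s=\nabla v_s(\cdot+e_s)$, and let $p_s$ be the density of $\hat Y_s$. By Lemma 3 below, $\|p_s\|_{1,1+\gamma}\le C$ on $[1,3]$.

Call a function *$(k,q)$-small* if it equals $F_0+\sum_{i=1}^d\partial_iF_i$, where

$$\|F_0\|_{q,0}\le Ch(1+\omega_k),\qquad\|F_i\|_{q,\gamma}\le Ch .$$

Let $1\le t_k<2$, $s\in[t_k,t_{k+2}]$ and $r\le h$. Then:

- $w_s-w_{t_k}$ is $(k,\infty)$-small, by (13) and the bound on $\dot e$.
- $\varphi_r*w_s-w_s$ is $(k,\infty)$-small, because $\varphi_r*v_s-v_s=\frac12\int_0^r\varphi_{r'}*\Delta v_s\,dr'$.
- $p_s-p_{t_k}$ is $(k,1)$-small, by Lemma 3.

The identity $G\,\partial_iF=\partial_i(GF)-F\,\partial_iG$ therefore shows that

$$p_sw_s-p_{t_k}w_{t_k}\quad\text{and}\quad p_{t_k}(\varphi_r*w_s)-p_{t_k}w_{t_k}\quad\text{are }(k,1)\text{-small}.\tag{14}$$

**Step 4: pairing with the drift.** Write $\Gamma=\Gamma_0$, and note that $h\Gamma\le D_0\le1$. Define

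$$H(Q,z)=\int Q(y)\cdot\big(b(y+z)-b(x)\big)\,dy .$$

For $s\le3$, we have $|b(y+\hat z_s)-b(x)|\le C\Gamma(1+|y|)$.

Let $\nu\in\{\gamma,1+\gamma\}$. For $j\ge1$, only the part of $Q$ at frequencies of order $2^j$ pairs with $b_j$, and that part has $L^1$ norm at most $C2^{-j\nu}\|Q\|_{1,\nu}$. Hence, for $i\le3$ and $(i,j)\ne(0,0)$,

$$\Big|\int Q(y)\,\nabla^ib_j(y+z)\,dy\Big|\le C2^{j(i-\gamma-\nu)}\|Q\|_{1,\nu}.\tag{15}$$

For $i=1$ and $\nu=\gamma$, the right side is summable in $j$ because $\gamma>\frac12$. Integrating by parts gives

$$|H(Q,\hat z_s)|\le C(h\Gamma+\omega_k)\qquad\text{if }Q\text{ is }(k,1)\text{-small}.\tag{16}$$

Let $H_k=H(p_{t_k}w_{t_k},\cdot)$ and $a_k=H_k(\hat z_{t_k})$. The function $H_k$ is Lipschitz by (15), and it inherits the Hölder and uniform bounds of $b$. So

$$|H_k(z)-H_k(z')|\le C\omega(|z-z'|),\qquad|a_k|\le C\Gamma.\tag{17}$$

**Step 5: quadrature.** By Itô's formula, the difference in (12) equals

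$$\sum_{1\le t_k<2}\int_{t_k}^{t_{k+1}}\mathbb E\big[(b(\hat X_{t_k})-b(\hat X_s))\cdot w_s(\hat Y_s)\big]\,ds.\tag{18}$$

Subtract $b(x)$ from both drifts, and put $r=s-t_k$. The term containing $b(\hat X_s)$ becomes $H(p_sw_s,\hat z_s)$.

Given $\hat Y_{t_k}=y$, the conditional mean of $w_s(\hat Y_s)$ is $(\varphi_r*w_s)(y+r\hat g_k(y))$. So the term containing $b(\hat X_{t_k})$ becomes $H(p_{t_k}(\varphi_r*w_s),\hat z_{t_k})+O(h\Gamma)$. By (14) and (16), the integrand in (18) is

$$a_k-H_k(\hat z_s)+O(h\Gamma+\omega_k).$$

Let $G_k(r)=H_k(\hat z_{t_k}+rb_0(z_{t_k}))$. For $r\le2h$, the argument of $H_k$ here differs from $\hat z_{t_k+r}$ by at most $Ch(1+\omega_k)+\operatorname{osc}_{[t_k,t_{k+2}]}J$. By (17), and then by (14) and (16),

$$H_k(\hat z_{t_k+r})=G_k(r)+O(h+\omega_k),\qquad G_k(ih)=a_{k+i}+O(h\Gamma+\omega_k)\quad(i=0,1,2).$$

The functional

$$\mathcal RG=\frac1h\int_0^hG(r)\,dr-\frac{5G(0)+8G(h)-G(2h)}{12}$$

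vanishes on quadratics. Thus $|\mathcal RG|\le C\min\{\sup|G|,\ h^3\sup|G'''|\}$. Apply this bound to each frequency component of $G_k$, using (15) with $\nu=1+\gamma$ and $h|b_0|\le C\rho$. Since $1+2\gamma<3$,

$$|\mathcal RG_k|\le C\sum_{j\ge0}2^{-j(1+2\gamma)}\min\{1,(2^j\rho)^3\}\le C\rho^{1+2\gamma}.$$

The $k$th term of (18) is therefore

$$\frac h{12}\big(7(a_k-a_{k+1})-(a_{k+1}-a_{k+2})\big)+h\cdot O\big(\rho^{1+2\gamma}+h\Gamma+\omega_k\big).$$

The first part telescopes to $O(h\Gamma)$ by (17), and the second sums to $O(D_0)$. This proves (12). ∎

### 7.4 Technical Results

**Lemma 3.** *The density $p_s$ of $\hat Y_s$ satisfies $\|p_s\|_{1,1+\gamma}\le C$ for $s\in[1,3]$. For $1\le t_k<3$ and $r\le h$, we have $p_{t_k+r}-p_{t_k}=F_0+\operatorname{div}F$, with $\|F_0\|_{1,0}+\|F\|_{1,\gamma}\le Ch$.*

*Proof.* For $t_k<s$, put $s_k=s-t_k$ and $r_k=\min\{h,s_k\}$. Telescoping from a grid time $t'<s$ gives

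$$p_s=\varphi_{s-t'}*p_{t'}+\sum_{t'\le t_k<s}I_k,\qquad I_k=\int\big[\varphi_{s_k}(\cdot-y-r_k\hat g_k(y))-\varphi_{s_k}(\cdot-y)\big]\,p_{t_k}(dy).$$

The laws $p_{t_k}$ have uniform Gaussian moments by Step 1 above. For any decreasing $\psi\ge0$, we also have $\sum_kr_k\psi(s_k)\le\int_0^3\psi$.

A first-order Taylor expansion gives $\|\nabla^iI_k\|_{1,0}\le Cr_ks_k^{-(1+i)/2}$. Hence $\|I_k\|_{1,\gamma}\le Cr_ks_k^{-(1+\gamma)/2}$, and these bounds have a bounded sum. Taking $t'=0$ and $p_0=\delta_0$ shows that $\|p_s\|_{1,\gamma}\le C$ on $[\frac14,3]$.

Now take $t'\in[\frac14,\frac12]$ and $s\ge1$. A second-order expansion gives

$$I_k=-r_k\operatorname{div}\big(\varphi_{s_k}*(\hat g_kp_{t_k})\big)+R_k,\qquad\|\nabla^iR_k\|_{1,0}\le Cr_k^2s_k^{-1-i/2}\le Cr_ks_k^{-i/2}.$$

Therefore $\sum_k\|R_k\|_{1,1+\gamma}\le C$.

We already know that $\|\hat g_kp_{t_k}\|_{1,\gamma}\le C$. By (11), the sum of the divergence terms and its gradient are bounded in $\|\cdot\|_{1,0}$. The increment of that gradient under a translation by $e$ has norm at most

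$$C\int_0^3\min\{r^{\gamma/2-1},\ |e|\,r^{(\gamma-3)/2}\}\,dr\le C|e|^\gamma .$$

This proves the first assertion.

For the second, apply the same expansion to a single step:

$$p_{t_k+r}-p_{t_k}=\operatorname{div}\Big(\frac12\int_0^r\varphi_{r'}*\nabla p_{t_k}\,dr'-r\,\varphi_r*(\hat g_kp_{t_k})\Big)+R_k .$$

Here $\|R_k\|_{1,0}\le Cr$. By the first assertion, the expression in parentheses has $\|\cdot\|_{1,\gamma}$ norm at most $Cr$. ∎
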